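# No finite matrix attains a Grothendieck constant of finite order four or higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grothendieck constant $K_G(d)$ is a supremum over finite real matrices. For $d=2$ it is attained by a $2\times2$ matrix, whereas for larger $d$ ever larger matrices have been used to bound it from below. We prove that this search cannot terminate for any finite $d\geq4$: no finite matrix attains $K_G(d)$. Moreover, matrices with a given number of rows stay bounded away from $K_G(d)$, however many columns they have. The proof uses the published bound $K_G(4)>1.48$. We also show that no finite matrix attains a generalised constant $K_G(d\mapsto n)$ with $d>n\geq2$. For $n=2$, a matrix with $m$ rows misses the constant by at least $e^{-2300m}$. Among the constants with $d>n\geq1$, attainment thus remains open only for $K_G(3)$.

## I. Introduction

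Grothendieck's inequality [1, 2] says that replacing signs by unit vectors in a bilinear optimisation problem increases its value by at most a constant factor. For vectors in $\mathbb R^d$, the best factor is denoted $K_G(d)$. In 1979, Krivine [3] proved that $K_G(2)=\sqrt2$. Although the definition involves matrices of all sizes, this value is already reached by the $2\times2$ matrix of Clauser, Horne, Shimony, and Holt (CHSH) [4].

In quantum information, the matrices are Bell inequalities and their rows and columns are measurement settings. The number $1/K_G(d)$ is the visibility at which correlations of the form $\langle a,b\rangle$, with $a,b\in S^{d-1}$, become local [5, 6]. Krivine's theorem therefore means that two settings per party detect all the nonlocality of these noisy correlations when $d=2$.

For $d\geq3$, progress has largely come from bigger matrices. Fishburn and Reeds [7] used root systems, and Diviánszky, Bene, and Vértesi [8] used a branch-and-bound solver. Designolle, Vértesi, and Pokutta [9] combined this solver with a Frank-Wolfe search over matrices with few rows and many columns, obtaining $K_G(4)\geq1.48579$ from a $60\times360$ instance. They also bounded the generalised constants $K_G(d\mapsto2)$ of [10]. Márton et al. [11] have since improved the certified bounds for $d=3,4,5,7$. Continuous kernels have been studied in parallel, both at finite order [10, 12] and at infinite order [13, 14]. To our knowledge, it had not been decided for any finite $d\geq3$ whether some finite matrix plays the role of CHSH.

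In this article, we show that no such matrix exists for $K_G(d)$ with $d\geq4$, nor for $K_G(d\mapsto n)$ with $d>n\geq2$. For these constants, every bound given by a finite matrix is strict and is improved by another finite matrix. We do not determine the constants, and our argument does not cover $K_G(3)$.

The proofs start from one observation. An optimal model defined on the whole sphere would have to solve every rotated copy of an extremal matrix exactly. We show that this requirement is too rigid.

Section II sets up this model. Section III treats $K_G(d)$. Section IV treats the generalised constants and the consequences for Bell nonlocality, and Section V discusses what remains open.

## II. Preliminaries

### A. Constants and notation

For a real $m_1\times m_2$ matrix $M$ and integers $d>n\geq1$, let

$$
\mathrm{SDP}_d(M)=\max_{a_x,b_y\in S^{d-1}}\sum_{x,y}M_{xy}\langle a_x,b_y\rangle,
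\qquad
K_G(d\mapsto n)=\sup_{M\neq0}\frac{\mathrm{SDP}_d(M)}{\mathrm{SDP}_n(M)}.
\tag{1}
$$

A finite matrix attaining the supremum is called *extremal*. We write $K_G^{(m)}(d\mapsto n)$ for the supremum over matrices with $m$ rows and any finite number of columns. We omit "$\mapsto n$" when $n=1$. Recall that $1<K_G(d\mapsto n)<\infty$ [1, 10]. Throughout,

$$v=1/K_G(d\mapsto n).$$

Spheres and orthogonal groups carry their invariant probability measures, and $|W|$ is the measure of a set $W$. On $S^q$ with $q\geq2$, let $P_k$ be the projection onto spherical harmonics of degree $k$. Let $A_\tau\phi(a)$ be the mean of $\phi$ over $\{b:\langle a,b\rangle=\tau\}$. The operator $A_\tau$ acts in degree $k$ by the Gegenbauer polynomial $G_k(\tau)$, normalised by $G_k(1)=1$. Thus

$$
\int_{O(q+1)}\phi(Ua)\psi(Ub)\,dU
=\langle\phi,A_{\langle a,b\rangle}\psi\rangle
=\sum_kG_k(\langle a,b\rangle)\langle P_k\phi,P_k\psi\rangle.
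\tag{2}
$$

We have $|G_k|\leq1$ on $[-1,1]$ and, for $k\geq1$,

$$
|G_k(\tau)|\leq C_{q,\tau}\,k^{-(q-1)/2}\quad(|\tau|<1),
\qquad
1-G_k(\cos t)\leq k^2t^2/2.
\tag{3}
$$

The first estimate is classical [15, Chapter 8]. The second follows from Bernstein's inequality for trigonometric polynomials.

### B. An optimal model on the sphere

The next lemma is a version of the standard dual description of the constants [3, 6, 16]. We include a proof because we need the identity at every pair of points.

**Lemma 1.** *There are jointly measurable random odd maps $f,g:S^{d-1}\to S^{n-1}$ such that*

$$
\mathbb E\langle f(a),g(b)\rangle=v\langle a,b\rangle\qquad\text{for all }a,b\in S^{d-1}.
\tag{4}
$$

*They are isotropic: $(f\circ U,g\circ U)$ has the same law as $(f,g)$ for every $U\in O(d)$.*

*Proof.* On a finite set of points, the matrix $v\langle a,b\rangle$ is a convex combination of inner product matrices of unit vectors in $\mathbb R^n$. Otherwise, a separating hyperplane would contradict (1). Partitioning the sphere into small cells gives random piecewise constant maps that satisfy (4) up to an arbitrarily small uniform error.

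The unit ball of $L^\infty(S^{d-1};\mathbb R^n)$ is weak-$*$ compact and metrisable, so the laws of these pairs have a limit point. Choose jointly measurable representatives $f_0,g_0$, Borel in the sphere variable, by taking limits of averages over refining partitions. Testing against products $\phi(a)\psi(b)$ shows that they satisfy (4) almost everywhere. So do their odd parts, which we use from now on.

A point $z$ of the unit ball is the mean of the unit vectors $\pm z/|z|$ with weights $(1\pm|z|)/2$, where any fixed direction is used for $z=0$. Hence there is a Borel map $\Phi$ with values in $S^{n-1}$ such that $\int_0^1\Phi(z,\tau)\,d\tau=z$. Take a Borel set containing one point of each antipodal pair. On it, replace $f_0,g_0$ by $\Phi(f_0,\tau),\Phi(g_0,\tau')$ with independent uniform $\tau,\tau'$, and extend oddly. The correlations are unchanged.

Finally, put $(f,g)=(f_0\circ R,g_0\circ R)$ for an independent uniform $R\in O(d)$. Since $\mathbb E\langle P_kf_0,P_kg_0\rangle$ equals $v$ for $k=1$ and vanishes otherwise, (2) gives (4) everywhere. ∎

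Now fix a matrix with $\mathrm{SDP}_d(M)=1$. The indices $i,j$ run over both rows and columns. Let $B$ be the symmetric matrix with $B_{xy}=B_{yx}=M_{xy}$, whose entries between two rows or two columns are zero. A *strategy* $\sigma$ assigns a vector $\sigma_i\in S^{n-1}$ to each index. Its value and its *fields* are

$$
F(\sigma)=\frac12\sum_{i,j}B_{ij}\langle\sigma_i,\sigma_j\rangle,
\qquad H_i=\sum_jB_{ij}\sigma_j.
$$

For another strategy $\sigma'$ and $\Delta=\sigma-\sigma'$,

$$
F(\sigma)-F(\sigma')=\sum_i\langle H_i,\Delta_i\rangle-\frac12\sum_{i,j}B_{ij}\langle\Delta_i,\Delta_j\rangle.
\tag{5}
$$

If $\sigma$ is optimal, then (5) is nonnegative and $H_i=|H_i|\sigma_i$.

Fix vectors $p_i\in S^{d-1}$ attaining $\mathrm{SDP}_d(M)$. Their optimality gives $\sum_jB_{ij}p_j=\ell_ip_i$, where the $\ell_i$ are nonnegative and sum to one over the rows. Write $f_i=f$ for rows and $f_i=g$ for columns. Unless stated otherwise, we take $\sigma_i=f_i(p_i)$ and $\sigma_i'=f_i(p_i')$ for some displaced points $p_i'$. By (4), $\mathbb EF(\sigma)=v$ and

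$$
\mathbb E\langle H_i,\Delta_i\rangle=v\ell_i(1-\langle p_i,p_i'\rangle),
\qquad
\mathbb E\langle\Delta_x,\Delta_y\rangle=v\langle p_x-p_x',p_y-p_y'\rangle.
\tag{6}
$$

If $M$ is extremal, then $\mathrm{SDP}_n(M)=v$, so **$\sigma$ is almost surely optimal**. Define the averaged fields

$$h_i=\sum_jB_{ij}A_{\langle p_i,p_j\rangle}f_j,$$

and let $H_i^U$ be the field computed from $(f\circ U,g\circ U)$. Averaging over the orthogonal maps that fix $p_i$ gives, almost surely,

$$
h_i(p_i)=\int_{O(p_i^\perp)}H_i^U\,dU=\sigma_i\int_{O(p_i^\perp)}|H_i^U|\,dU.
\tag{7}
$$

By isotropy, $h_i(p)=|h_i(p)|f_i(p)$ almost surely at each fixed $p$.

We call an extremal matrix *reduced* if $m_1+m_2$ is as small as possible. It then has three properties.

- No two rows, and no two columns, have parallel vectors. If $p_x=\pm p_{x'}$, replacing the two rows by their sum or difference would preserve the value at $p$ without increasing $\mathrm{SDP}_n$.
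- The graph of nonzero entries of $B$ is connected, because both optima are additive over blocks.
- There are at least two rows and two columns, because otherwise the ratio is one.

### C. Odd maps to the circle

A circle-valued map with a vortex has logarithmically divergent energy [17]. We use the following form of this principle.

**Lemma 2.** *Let $u:S^{d-1}\to S^1$, with $d\geq3$, be a jointly measurable random odd map. Suppose that $\alpha,\beta\geq0$ and*

$$\mathbb E|u(a)-u(a')|^2\leq\alpha+\beta(1-\langle a,a'\rangle)\qquad\text{for all }a,a'.$$

*Then $\alpha\geq e^{-68\beta-35}$. In particular, $\alpha\neq0$.*

*Proof.* Restrict to a great sphere $S^2$. By the Borsuk–Ulam theorem, the odd polynomial map $w=P_{\leq L}u$ has a zero. Hence $X=\|1-|w|^2\|_\infty\geq1$. Polynomials of degree at most $2L$ on $S^2$ form a rotation-invariant space of dimension $(2L+1)^2$, so

$$
X\leq(2L+1)\|1-|w|^2\|_2\leq(2L+1)(1+\sqrt{1+X})\|u-w\|_2.
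$$

Therefore

$$\|P_{>L}u\|_2^2\geq\frac{(\sqrt2-1)^2}{(2L+1)^2}\geq\frac1{24(L+1)^2}.$$

Let $a$ be uniform, and draw $a'$ from the heat kernel at $a$ at time $s=1/(N(N+1))$. The mean of $1-\langle a,a'\rangle$ is $1-e^{-2s}\leq2s$. The mean of $|u(a)-u(a')|^2$ is

$$
2\sum_k\left(1-e^{-sk(k+1)}\right)\|P_ku\|_2^2
=2\sum_{L\geq0}\left(e^{-sL(L+1)}-e^{-s(L+1)(L+2)}\right)\|P_{>L}u\|_2^2.
$$

For $L<N$, the last bracket is at least $2s(L+1)/e$. The whole expression is thus at least $s\ln(N+1)/17$. Taking $N=\lfloor e^{17(2\beta+1)}\rfloor$ gives $\alpha\geq s\geq e^{-68\beta-35}$. ∎

## III. Non-attainment of $K_G(d)$ for $d\geq4$

**Theorem 1.** *For every integer $d\geq4$, no finite matrix attains $K_G(d)$. Moreover, $K_G^{(m)}(d)<K_G(d)$ for every $m$.*

In this section $n=1$ and $d\geq4$, and we suppose that $M$ is a reduced extremal matrix.

The idea is as follows. Where $f_i$ changes sign, the field $H_i$ must vanish for all rotations about $p_i$. Contributions from different planes through $p_i$ cannot cancel under all these rotations unless each is constant. This forces every planar part of $M$ to be optimised by its own vectors. A rounding argument then bounds the ratio of $M$ by $1.48$, which is too small.

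The maps $f,g$ are only measurable, so we implement this idea with small displacements. The points $p_i'$ are always independent of $(f,g)$ and at distance $O(t)$ from $p_i$. All estimates are for $t\to0$ and are uniform in the positions of these points. Constants may depend on $M$ and $p$.

### A. Small displacements

**Lemma 3.** *If $B_{ij}\neq0$, then $\mathbb P(\Delta_i\Delta_j\neq0)=O(t^2)$.*

*Proof.* Put $X=H_i\Delta_i+H_j\Delta_j$ and $Y=B_{ij}\Delta_i\Delta_j$. Optimality gives $X\geq0$, and (5) gives $Y\leq X$. Hence $|Y|\leq2X-Y$, whose mean is $O(t^2)$ by (6). Finally, $|Y|$ is either $0$ or $4|B_{ij}|$. ∎

**Lemma 4.** *Let $h$ be a fixed finite linear combination of functions $A_\tau f$ and $A_\tau g$ with $|\tau|<1$. For points $p,p'$ at distance at most $t$ and each fixed $\eta>0$,*

$$\mathbb E|h(p)-h(p')|^2=O(t^2),\qquad\mathbb P(|h(p)-h(p')|>\eta)=o(t^2).$$

*Proof.* Since $d\geq4$, the first estimate in (3) gives $\sum_kk^2\,\mathbb E\|P_kh\|_2^2<\infty$. By isotropy, (2), and the second estimate in (3),

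$$
\mathbb E|P_{>L}h(p)-P_{>L}h(p')|^2\leq t^2\sum_{k>L}k^2\,\mathbb E\|P_kh\|_2^2.
$$

The case $L=0$ is the first claim. For fixed $L$, the polynomial $P_{\leq L}h$ has a deterministic Lipschitz bound, so its increment is below $\eta/2$ for small $t$. Apply Chebyshev's inequality to $P_{>L}h$ and then let $L\to\infty$. ∎

**Lemma 5.** *If $M_{xy}\neq0$, then $p_x\neq\pm p_y$.*

*Proof.* Suppose otherwise. Changing the signs of row $x$ and of $p_x$ if necessary, assume that $p_x=p_y=p$. Let $c=M_{xy}$ and define

$$w=(h_x-cg)-\operatorname{sgn}(c)(h_y-cf).$$

As $M$ is reduced, we have subtracted the only terms with $|\tau|=1$. Lemma 4 therefore applies to $w$.

At a point where $cfg<0$, we have almost surely

$$fw=fh_x+gh_y+2|c|\geq2|c|.$$

Thus $g=\operatorname{sgn}(c)f$ almost surely at any fixed point where $\chi=\max(2|c|-|w|,0)$ is positive.

The map $z=(\chi f,w)$ is odd and bounded, and $|z|\geq|c|$. It satisfies $|z(p)-z(p')|\leq2|w(p)-w(p')|$ unless $\chi$ is positive at both points and $f(p)\neq f(p')$. In that case also $g(p)\neq g(p')$, and these two changes occur together with probability $O(t^2)$ by Lemma 3. Hence $\mathbb E|z(p)-z(p')|^2=O(t^2)$. By isotropy, $z/|z|$ satisfies the hypothesis of Lemma 2 with $\alpha=0$, a contradiction. ∎

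Lemma 4 now applies to every $h_i$. We obtain, for each $\eta>0$,

$$
\mathbb E\big[|h_i(p_i)|\,\mathbf 1_{\Delta_i\neq0}\big]=O(t^2),
\qquad
\mathbb P\big(\Delta_i\neq0,\ |h_i(p_i)|>\eta\big)=o(t^2).
\tag{8}
$$

Indeed, by (4) and (7), the first quantity is $\frac12\mathbb E[h_i(p_i)\Delta_i]=\frac12v\ell_i(1-\langle p_i,p_i'\rangle)$. For the second, $\Delta_i\neq0$ implies $h_i(p_i)h_i(p_i')\leq0$, so that $|h_i(p_i)|\leq|h_i(p_i)-h_i(p_i')|$.

### B. Splitting the fields into planes

The next lemma rules out cancellations between different planes.

**Lemma 6.** *Let $q\geq2$, let $\xi_1,\dots,\xi_r\in S^q$ be pairwise nonparallel, and let $V\subset\mathbb R$ be finite. There is a constant $C$ such that all measurable $\phi_j:S^q\to V$ satisfy*

$$\sum_j\operatorname{Var}\phi_j\leq C\int_{O(q+1)}\Big|\sum_j\phi_j(U\xi_j)\Big|^2dU.$$

*Proof.* By (2), the integral is the sum over $k$ of the nonnegative quantities

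$$\sum_{j,l}G_k(\langle\xi_j,\xi_l\rangle)\langle P_k\phi_j,P_k\phi_l\rangle.$$

By (3), the off-diagonal coefficients tend to zero. So there is an $L$, depending only on the $\xi_j$, such that the integral is at least $\frac12\sum_j\|P_{>L}\phi_j\|_2^2$.

It remains to prove $\operatorname{Var}\phi\leq C\|P_{>L}\phi\|_2^2$ for $V$-valued $\phi$. Suppose that $\|P_{>L}\phi\|_2^2/\operatorname{Var}\phi\to0$ along a sequence. A subsequence converges in $L^2$ to a polynomial with values in $V$, hence to a constant $\gamma\in V$. The sets $W=\{\phi\neq\gamma\}$ then have measure tending to zero, and

$$\|P_{\leq L}(\phi-\gamma)\|_2^2\leq C_L\|\phi-\gamma\|_1^2\leq C_L|W|\,\|\phi-\gamma\|_2^2.$$

Eventually $\|P_{>L}\phi\|_2^2\geq\frac12\|\phi-\gamma\|_2^2\geq\frac12\operatorname{Var}\phi$, a contradiction. ∎

For a plane $\Pi$ through the origin, let $B^\Pi$ keep the entries $B_{ij}$ with $p_i,p_j\in\Pi$ and set the others to zero. By Lemma 5, each nonzero entry belongs to exactly one plane. We only consider the finitely many planes with $B^\Pi\neq0$. The decomposition $B=\sum_\Pi B^\Pi$ induces

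$$H_i=\sum_\Pi H_i^\Pi,\qquad h_i=\sum_\Pi h_i^\Pi.$$

All the $H_i^\Pi$ take values in a fixed finite set $V$ containing $0$. Let $\gamma_i^\Pi(p)$ be the element of $V$ nearest to $h_i^\Pi(p)$, the smaller one in case of a tie. Abbreviate $\gamma_i^\Pi=\gamma_i^\Pi(p_i)$.

Fix $i$, and let $\Sigma$ be the unit sphere of $p_i^\perp$, which has dimension $d-2\geq2$. For each $\Pi\ni p_i$, choose $\xi_\Pi\in\Pi\cap\Sigma$. These vectors are pairwise nonparallel. For $U\in O(p_i^\perp)$ we have $(H_i^\Pi)^U=\phi_\Pi(U\xi_\Pi)$, where

$$
\phi_\Pi(\xi)=\sum_jB_{ij}^\Pi\,f_j\big(\langle p_j,p_i\rangle p_i+\langle p_j,\xi_\Pi\rangle\xi\big),\qquad\xi\in\Sigma.
$$

This function is $V$-valued and has mean $h_i^\Pi(p_i)$. Put $W_\Pi=\{\phi_\Pi\neq\gamma_i^\Pi\}$. The distance from $\phi_\Pi$ to its mean is everywhere at least $|h_i^\Pi(p_i)-\gamma_i^\Pi|$. On $W_\Pi$, it is at least half the smallest gap in $V$. Since $H_i$ is bounded, Lemma 6 and (7) give, almost surely,

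$$
|W_\Pi|+|h_i^\Pi(p_i)-\gamma_i^\Pi|^2\leq C|h_i(p_i)|.
\tag{9}
$$

The rounded fields do not contribute at second order:

$$
\mathbb E[\gamma_i^\Pi\Delta_i]=o(t^2).
\tag{10}
$$

To prove this, apply isotropy to the reflection exchanging $p_i$ and $p_i'$. The expectation becomes

$$\tfrac12\,\mathbb E\big[(\gamma_i^\Pi(p_i)-\gamma_i^\Pi(p_i'))\Delta_i\big].$$

Fix $\eta>0$ below a quarter of the smallest gap in $V$. If the two rounded values differ, then either $|h_i^\Pi(p_i)-h_i^\Pi(p_i')|>\eta$ or $|h_i^\Pi(p_i)-\gamma_i^\Pi|>\eta$. The first event has probability $o(t^2)$ by Lemma 4. By (8) and (9), the second occurs together with $\Delta_i\neq0$ with probability $o(t^2)$. The integrand is bounded, so (10) follows.

### C. Optimality within each plane

Let $T_k$ be the Chebyshev polynomials, so that $T_k(\cos\theta)=\cos k\theta$.

**Proposition 1.** *A reduced extremal matrix for $K_G(d)$ with $d\geq4$, normalised as above, satisfies*

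$$\Big|\sum_{x,y}M_{xy}T_k(\langle p_x,p_y\rangle)\Big|\leq1\qquad\text{for all }k.$$

*Proof.* Fix a plane $\Pi$, let $J=\{i:p_i\in\Pi\}$, and fix $\delta\in\mathbb R^J$. We will prove that

$$
Q(\delta):=\sum_{x,y\in J}M_{xy}\left(\frac{\delta_x^2+\delta_y^2}{2}\langle p_x,p_y\rangle-\delta_x\delta_y\right)\geq0.
\tag{11}
$$

Implicit constants may now depend on $\delta$.

*Step 1: the displacement.* Draw a uniform unit vector $e\in\Pi^\perp$. Given $e$, draw the points $p_i'$, $i\in J$, independently and uniformly from the caps of angular radius $t$ centred at

$$\cos(t\delta_i)p_i+\sin(t\delta_i)e.$$

Their joint law is invariant under $O(\Pi^\perp)$. Define

$$
\widetilde H_i=H_i^\Pi+\sum_{\Pi'\neq\Pi}\gamma_i^{\Pi'},
\qquad
\widetilde D=\sum_{i\in J}\widetilde H_i\Delta_i-\frac12\sum_{i,j\in J}B_{ij}\Delta_i\Delta_j.
$$

By (4), (10), and the identity (5) for $B^\Pi$,

$$
\mathbb E\widetilde D=v\sum_{x,y\in J}M_{xy}\big(\langle p_x,p_y\rangle-\mathbb E\langle p_x',p_y'\rangle\big)+o(t^2).
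$$

The barycentre of a cap is its centre multiplied by a number in $[\cos t,1]$. Expanding the centres to second order therefore gives

$$
\limsup_{t\to0}\frac{\mathbb E\widetilde D}{vt^2}\leq Q(\delta)+\sum_{x,y}|M_{xy}|.
\tag{12}
$$

*Step 2: comparison with a true loss.* Call $i\in J$ *active* if $\Delta_i\neq0$ and, in addition, either $\widetilde H_i\neq0$ or $B_{ij}\Delta_j\neq0$ for some $j\in J$. Every nonzero term of $\widetilde D$ involves only active indices. If $\widetilde H_i=H_i$ for all active $i$, then (5) shows that $\widetilde D$ is the loss from flipping the active signs, which is nonnegative.

We claim that, for each $i\in J$ and each plane $\Pi'\neq\Pi$ through $p_i$,

$$
\mathbb P\big(i\text{ is active and }H_i^{\Pi'}\neq\gamma_i^{\Pi'}\big)=o(t^2).
\tag{13}
$$

Since $\widetilde D$ is bounded, this implies $\mathbb E\widetilde D\geq-o(t^2)$.

*Step 3: proof of (13).* Let $\mu$ be the fraction of the cap of radius $(1+\|\delta\|_\infty)t$ about $p_i$ on which $f_i\neq f_i(p_i)$. Applying (8) to a uniform point of this cap gives

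$$
\mathbb E[\mu\,|h_i(p_i)|]=O(t^2),\qquad
\mathbb E[\mu\,\mathbf 1_{|h_i(p_i)|>\eta}]=o(t^2).
\tag{14}
$$

Condition on $(f,g)$, and replace this pair by $(f\circ U,g\circ U)$ with $U\in O(p_i^\perp)$. This changes neither $\mu$ nor the numbers $\gamma_i^{\Pi'}$. The point $Up_i'$ has bounded density with respect to the uniform probability on the larger cap. Hence the conditional probability of $\Delta_i\neq0$ is at most $C\mu$ for every $U$.

The conditional probability that $i$ is active is unchanged when $U$ is multiplied on the right by an element of $O(\Pi^\perp)$. It can thus be written $\psi(U\xi_\Pi)$, for a function $\psi$ on $\Sigma$ with $0\leq\psi\leq C\mu$. Moreover,

$$
\mathbb E\|\psi\|_1=\mathbb P(i\text{ is active})=O(t^2).
\tag{15}
$$

Indeed, an active index falls into one of three cases.

- We have $H_i\Delta_i\neq0$. This variable is nonnegative, takes finitely many values, and has mean $O(t^2)$ by (6).
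- We have $B_{ij}\Delta_i\Delta_j\neq0$ for some $j\in J$. Lemma 3 applies.
- We have $\Delta_i\neq0$ and $H_i^{\Pi''}\neq\gamma_i^{\Pi''}$ for some plane $\Pi''$. Averaging over $U$ bounds this probability by $C\,\mathbb E[\mu|W_{\Pi''}|]$, which is $O(t^2)$ by (9) and (14).

Now put $W=W_{\Pi'}$ and $\tau=\langle\xi_\Pi,\xi_{\Pi'}\rangle\in(-1,1)$. By isotropy and (2) on $\Sigma$, the probability in (13) is $\mathbb E\langle\psi,A_\tau\mathbf 1_W\rangle$. For every $L$,

$$\|A_\tau\mathbf 1_W\|_2^2\leq C_L|W|^2+\sup_{k>L}G_k(\tau)^2\,|W|.$$

By (3), it follows that $\|A_\tau\mathbf 1_W\|_2^2\leq\omega(|W|)|W|$ for a deterministic nondecreasing function $\omega\leq1$ with $\omega(r)\to0$ as $r\to0$. Using $\|\psi\|_2^2\leq C\mu\|\psi\|_1$ and the Cauchy–Schwarz inequality twice, we get

$$
\mathbb E\langle\psi,A_\tau\mathbf 1_W\rangle
\leq C\big(\mathbb E\|\psi\|_1\big)^{1/2}\big(\mathbb E[\mu|W|\omega(|W|)]\big)^{1/2}.
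$$

The first factor is $O(t)$ by (15). Split the last expectation according to whether $|h_i(p_i)|\leq\eta$. By (9) and (14), it is at most $C\omega(C\eta)t^2+o(t^2)$, with $C$ independent of $\eta$. As $\eta$ is arbitrary, it is $o(t^2)$. This proves (13).

*Step 4: conclusion.* Steps 1 and 2 give $Q(\delta)\geq-\sum_{x,y}|M_{xy}|$ for every $\delta$. Since $Q$ is homogeneous of degree two, (11) follows.

Let $\theta_i$ be the polar angle of $p_i$ in $\Pi$. Apply (11) to $\delta_x=\cos k\theta_x$ and $\delta_y=\pm\cos k\theta_y$, then to the corresponding sines, and add. This yields

$$
\Big|\sum_{x,y\in J}M_{xy}T_k(\langle p_x,p_y\rangle)\Big|\leq\sum_{x,y\in J}M_{xy}\langle p_x,p_y\rangle.
$$

Summing over the planes completes the proof. ∎

### D. Rounding and proof of Theorem 1

We now use Krivine's rounding method [3], with a truncated arcsine series as the target correlation.

**Proposition 2.** *Let $M$ be any real matrix and let $p_x,p_y$ be unit vectors. Suppose that $\sum_{x,y}M_{xy}T_k(\langle p_x,p_y\rangle)$ equals $1$ for $k=1$ and is at least $-1$ for $k=3,5,7$. Then $\mathrm{SDP}_1(M)>1/1.48$.*

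*Proof.* Put

$$\Theta(z)=z+\frac{z^3}6+\frac{3z^5}{40}+\frac{5z^7}{112},\qquad s=0.967.$$

We first check that the Taylor coefficients of $\sin\Theta(sz)$ have absolute sum below one. Write $\cos\Theta(z)+\sin\Theta(z)=\sum_ku_kz^k$, with $u_k=0$ for $k<0$. The sine supplies the odd terms and the cosine the even ones. Differentiation gives, for $k\geq1$,

$$
ku_k=(-1)^{k-1}\left(u_{k-1}+\tfrac12u_{k-3}+\tfrac38u_{k-5}+\tfrac5{16}u_{k-7}\right).
$$

Hence $u_0=u_1=1$, $u_3=u_5=u_7=0$, and

$$(u_2,u_4,u_6,u_8)=\left(-\tfrac12,-\tfrac18,-\tfrac1{16},-\tfrac5{128}\right).$$

Let $X$ be the sum of $|u_k|$ over odd $k\geq9$, and let $Y$ be the sum over even $k\geq10$. Both are finite because the functions are entire. The weights in the recurrence sum to $35/16$, so

$$
Y\leq\frac{35}{160}X,\qquad
X\leq\frac{35}{1152}+\frac{21}{2816}+\frac{35}{13312}+\frac5{6144}+\frac{35}{176}Y.
$$

The four explicit terms are the contributions of $u_2,\dots,u_8$ to $u_9,u_{11},u_{13},u_{15}$. Thus $X\leq0.0413+0.0436X$, which gives $X<0.044$. Since $s^9<0.74$, the required absolute sum is at most $s+s^9X<1$.

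Write $\sin\Theta(sz)=\sum_kc_kz^k$. The vectors

$$\bigoplus_k\sqrt{|c_k|}\,p_x^{\otimes k}\qquad\text{and}\qquad\bigoplus_k\operatorname{sgn}(c_k)\sqrt{|c_k|}\,p_y^{\otimes k}$$

have norm at most one and inner product $\sin\Theta(s\langle p_x,p_y\rangle)$. Complete them to unit vectors using one new coordinate for the rows and another for the columns. Rounding by a random hyperplane turns an inner product $r$ into the sign correlation $\frac2\pi\arcsin r$. Since $|\Theta|<\pi/2$ on $[-1,1]$,

$$\mathrm{SDP}_1(M)\geq\frac2\pi\sum_{x,y}M_{xy}\,\Theta(s\langle p_x,p_y\rangle).$$

Finally,

$$
z^3=\frac{3T_1+T_3}4,\qquad z^5=\frac{10T_1+5T_3+T_5}{16},\qquad z^7=\frac{35T_1+21T_3+7T_5+T_7}{64}.
$$

So $\sum_{x,y}M_{xy}\langle p_x,p_y\rangle^k$ is at least $\frac12,\frac14,\frac3{32}$ for $k=3,5,7$, respectively. We conclude that

$$
\mathrm{SDP}_1(M)\geq\frac2\pi\left(s+\frac{s^3}{12}+\frac{3s^5}{160}+\frac{15s^7}{3584}\right)>\frac2\pi\cdot1.0615>0.6757>\frac1{1.48}.\qquad∎
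$$

*Proof of Theorem 1.* If an extremal matrix existed, Propositions 1 and 2 would give $K_G(d)<1.48$. This contradicts $K_G(d)\geq K_G(4)\geq1.48579$ [9].

For the second claim, take a matrix with $m$ rows and optimal row vectors $a_x\in S^{d-1}$. To each column $c$, associate the vector

$$
\left(\Big|\sum_xc_xa_x\Big|,\ \Big(\Big|\sum_xc_x\epsilon_x\Big|\Big)_{\epsilon\in\{\pm1\}^m}\right)\in\mathbb R^{2^m+1}.
$$

By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of at most $2^m+1$ of them. Keeping only the corresponding columns, suitably rescaled, preserves $\mathrm{SDP}_1$ and does not decrease $\mathrm{SDP}_d$. By compactness, $K_G^{(m)}(d)$ is therefore attained by an $m\times(2^m+1)$ matrix. It is smaller than $K_G(d)$ by the first claim. ∎

The bound taken from [9] rests on an exact computer calculation. The earlier bound $K_G(4)\geq1.4821$ of [8] would serve equally well. For $d\geq5$, one can instead use the finite-dimensional Davie–Reeds bound $K_G(5)\geq1.494$ [12, Table I], which needs no combinatorial search.

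## IV. Non-attainment of $K_G(d\mapsto n)$ for $n\geq2$

**Theorem 2.** *For all integers $d>n\geq2$, no finite matrix attains $K_G(d\mapsto n)$. Moreover, for all $d\geq3$ and $m\geq1$,*

$$K_G^{(m)}(d\mapsto2)\leq K_G(d\mapsto2)-e^{-2300m}.$$

Here the obstruction is topological. When $n\geq2$, the fields of an optimal strategy cannot vanish. This forces more regularity on $f$ than an odd map to a smaller sphere can have.

### A. A lower bound on the fields

The following estimate is a variant of the complex uniform convexity of $\ell_1$ [18].

**Lemma 7.** *Let $n\geq2$, let $S=\mathrm{SDP}_n(M)\leq1$, and put $w_i=\sum_j|B_{ij}|$. Every strategy $\sigma$ satisfies*

$$|H_i|\geq w_i^2/8-(S-F(\sigma)).$$

*Proof.* By symmetry, let $i=x$ be a row. Let $S'$ be the optimum after setting this row to zero, so that $F(\sigma)\leq S'+|H_x|$. Let $z_y$ be the column fields of a strategy attaining $S'$. Then $\sum_y|z_y|=S'$.

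Write $z_y=|z_y|\hat z_y$ with $|\hat z_y|=1$. Fix orthonormal vectors $e_1,e_2$ and put $r_{yl}=(1-\langle\hat z_y,e_l\rangle^2)^{1/2}$. Then $r_{y1}+r_{y2}\geq r_{y1}^2+r_{y2}^2\geq1$. Assigning $\pm e_l$ to row $x$ shows that

$$
S\geq\sum_y|z_y\pm M_{xy}e_l|
=\sum_y\Big|\big(|z_y|\pm M_{xy}\langle\hat z_y,e_l\rangle,\ |M_{xy}|r_{yl}\big)\Big|.
$$

Average over the four choices and use the triangle inequality in $\mathbb R^2$. This gives $S^2\geq S'^2+w_x^2/4$, and hence $S-S'\geq w_x^2/8$. ∎

### B. An explicit gap for $K_G(d\mapsto2)$

*Proof of Theorem 2 for $n=2$.* Let $M$ have $m$ rows, with $\mathrm{SDP}_d(M)=1$ and $S=\mathrm{SDP}_2(M)=v+\varepsilon\leq1$. Choose a row $x$ with $\ell_x\geq1/m$, and note that $w_x\geq\ell_x$. Move only $p_x$, to an arbitrary point $p_x'$.

The deficits $D=S-F(\sigma)$ and $D'=S-F(\sigma')$ are nonnegative. By (6),

$$\mathbb ED=\varepsilon,\qquad\mathbb ED'\leq\varepsilon+\ell_x(1-\langle p_x,p_x'\rangle).$$

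Both strategies have the same field $H_x=|H_x|\hat H$, where $|\hat H|=1$. Assigning $\hat H$ to row $x$ cannot raise the value above $S$, so

$$\tfrac12|H_x|\,|\sigma_x-\hat H|^2\leq D,\qquad\tfrac12|H_x|\,|\sigma_x'-\hat H|^2\leq D'.$$

Thus $|H_x|\,|\Delta_x|^2\leq4(D+D')$. Lemma 7 and $|\Delta_x|\leq2$ now give

$$\frac{\ell_x^2}8|\Delta_x|^2\leq8D+4D'.$$

Taking expectations and using isotropy, we obtain

$$\mathbb E|f(a)-f(a')|^2\leq96m^2\varepsilon+32m(1-\langle a,a'\rangle)\qquad\text{for all }a,a'.$$

Lemma 2 yields $96m^2\varepsilon\geq e^{-2176m-35}$, so $\varepsilon\geq e^{-2300m}$. The ratio of $M$ falls short of the constant by $1/v-1/(v+\varepsilon)\geq\varepsilon$. ∎

### C. The case $n\geq3$

*Proof of Theorem 2 for $n\geq3$.* Suppose that $M$ is a reduced extremal matrix.

*Step 1: stability of each pair.* Let $\sigma$ be any optimal strategy. The numbers $\lambda_i=|H_i|$ satisfy $\lambda_i\geq w_i^2/8>0$ by Lemma 7. We claim that

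$$
\lambda_x\lambda_y>M_{xy}^2\qquad\text{for all }x,y.
\tag{16}
$$

For any other strategy $\sigma'$, equation (5) reads

$$
2(F(\sigma)-F(\sigma'))=\Omega(\Delta):=\sum_i\lambda_i|\Delta_i|^2-\sum_{i,j}B_{ij}\langle\Delta_i,\Delta_j\rangle\geq0.
$$

Suppose that (16) fails. Put $\alpha=\sqrt{\lambda_y}$ and $\beta=\operatorname{sgn}(M_{xy})\sqrt{\lambda_x}$. Then $\Omega(\Delta)\leq0$ whenever $\Delta$ is supported on $x,y$ and has the form $(\alpha\zeta,\beta\zeta)$. Since the graph of $B$ is connected and bipartite, with at least three vertices, some third index $j$ is adjacent to exactly one of $x,y$.

First assume that $\sigma_x\neq\pm\sigma_y$. As $n\geq3$, the solutions $\zeta$ of

$$\langle\sigma_x,\zeta\rangle=\alpha,\qquad\langle\sigma_y,\zeta\rangle=\beta$$

contain an affine line that misses the origin. Reflecting $\sigma_x$ and $\sigma_y$ in $\zeta^\perp$ gives a $\Delta$ of the above form, and hence another optimal strategy. The old and new fields at $j$ are both multiples of $\sigma_j$, and they differ by a nonzero multiple of $\zeta$. Thus every such $\zeta$ is parallel to $\sigma_j$, which is impossible.

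Now assume that $\sigma_x=\pm\sigma_y$. Letting $\sigma'\to\sigma$ shows that $\Omega$ is positive semidefinite on the tangent space $\bigoplus_i\sigma_i^\perp$. For each $\zeta\perp\sigma_x$, the tangent vector $(\alpha\zeta,\beta\zeta)$ therefore lies in its kernel. Pairing it with tangent vectors supported at $j$ shows that $\zeta$ is parallel to $\sigma_j$. This is impossible because $\dim\sigma_x^\perp\geq2$, and (16) is proved.

*Step 2: control by spherical means.* If some nonzero entry has $p_x=\pm p_y$, choose this pair, adjust signs so that $p_x=p_y$, and put $c=M_{xy}$. Otherwise, choose any row $x$ and column $y$ and put $c=0$. In both cases,

$$k_1=h_x-cg\qquad\text{and}\qquad k_2=h_y-cf$$

involve only operators $A_\tau$ with $|\tau|<1$.

By (16) and compactness, there is a $\kappa>0$ such that $\begin{pmatrix}\lambda_x&-c\\-c&\lambda_y\end{pmatrix}\succeq\kappa I$ for all optimal strategies. Average as in (7), treating the two diagonal entries separately when $c=0$. By isotropy and Fubini's theorem, we can fix a realisation of $(f,g)$ for which, almost everywhere on the sphere,

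$$
h_x=|h_x|f,\qquad h_y=|h_y|g,\qquad
\begin{pmatrix}|h_x|&-c\\-c&|h_y|\end{pmatrix}\succeq\kappa I.
$$

Unit vectors satisfy $\langle ru-r'u',u-u'\rangle=\frac12(r+r')|u-u'|^2$. Writing $\Delta$ for the increment between two of the above points, we deduce that

$$
\kappa\big(|\Delta f|^2+|\Delta g|^2\big)\leq\langle\Delta k_1,\Delta f\rangle+\langle\Delta k_2,\Delta g\rangle.
\tag{17}
$$

*Step 3: continuity.* For $R\in O(d)$, put $u_R=|f\circ R-f|+|g\circ R-g|$. By (17), we have $u_R\leq\mathcal Au_R$ almost everywhere. Here $\mathcal A$ is a finite nonnegative combination of operators $A_\tau$ with $|\tau|<1$, and it does not depend on $R$. Iteration gives $u_R\leq\mathcal A^Nu_R$.

By (3), the eigenvalues of $\mathcal A^N$ are $O(k^{-N/2})$. The norm of $P_k$ from $L^2$ to $L^\infty$ grows polynomially in $k$, so $\mathcal A^N$ is bounded from $L^2$ to $L^\infty$ for large $N$. Consequently,

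$$\|u_R\|_\infty\leq C\|u_R\|_2\longrightarrow0\qquad\text{as }R\to I.$$

Average $f\circ R$ against a continuous probability density concentrated near the identity. The result is a continuous odd map $S^{d-1}\to\mathbb R^n$ within $1/2$ of $f$ almost everywhere, so it has no zero. Since $n\leq d-1$, this contradicts the Borsuk–Ulam theorem. ∎

### D. Implications for Bell nonlocality

By Tsirelson's construction [5], the correlators $\nu\langle a,b\rangle$ with $a,b\in S^{d-1}$ arise from a maximally entangled state at visibility $\nu$. They violate some correlation Bell inequality exactly when $\nu>1/K_G(d)$ [6]. For $d\geq4$, Theorem 1 shows that the interval

$$1/K_G(d)<\nu\leq1/K_G^{(m)}(d)$$

is nonempty for every $m$. In this interval the correlators are nonlocal, but any inequality detecting this needs more than $m$ settings for each party. The required number of settings therefore diverges as $\nu$ decreases to the threshold.

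In [9], the constant $K_G(3\mapsto2)$ measures the advantage of complex over real qubit measurements. Theorem 2 shows that no finite correlation inequality exhibits the full advantage. Coming within $\varepsilon$ of it requires at least $\ln(1/\varepsilon)/2300$ settings for each party.

## V. Discussion

Among the constants $K_G(d\mapsto n)$ with finite $d>n\geq1$, only $K_G(2)$ and possibly $K_G(3)$ are attained by a finite matrix. For $K_G(d)$ with $d\geq4$ and for $K_G(d\mapsto2)$ with $d\geq3$, the rectangular approach of [9] cannot converge unless the number of rows also grows. This is the parameter in which the branch-and-bound search has exponential worst-case cost.

We do not know the rate of convergence. The shrinking argument of [19] and [9, Proposition 1], applied to the rows only, bounds the gap from above by $O_d(m^{-2/(d-1)})$. Our lower bound is exponentially small for $n=2$, and it is not explicit for $n=1$. It would be interesting to know whether the gap is always at least an inverse power of $m$ in these cases.

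The case of $K_G(3)$ needs a new idea. The stabiliser of a direction then acts on a circle, where rotation does not damp high frequencies and Lemma 6 is false. The proof of Lemma 4 also uses $d\geq4$, and the threshold $1.48$ lies above $K_G(3)$ [19]. Whether finitely many projective measurements reach the critical visibility of the two-qubit Werner state thus remains open.
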